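# Simple regret for arbitrary arm reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with infinitely many arms, each new arm is a reward distribution drawn from a reservoir. Known rates for the simple regret are stated in terms of the law of the *means* of these distributions. We ask which property of the reservoir itself determines the regret. For every reservoir on a parametric family, we characterize the optimal simple regret by a variational problem in Hellinger distance, up to logarithmic factors in the budget. The characterization shows that it can pay to discard arms for being noisy, whatever their mean. For Gaussian arms with independent means and standard deviations, both uniform on $[0,1]$, the optimal rate is $n^{-3/4}$ rather than $n^{-1/2}$. We also find the corresponding minimax exponents for bounded arms, attain them with a parameter-free algorithm, and extend the characterization to the cumulative regret.

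## 1 Introduction

Screening problems often offer more candidates than can be tested, and some candidates are much easier to measure than others. A standard model is the *infinitely many armed bandit* (Berry et al., 1997). In each of $n$ rounds, the learner samples a known arm or draws a new one from a reservoir. It then recommends an arm, and its *simple regret* is the gap $\Delta$ between the best possible mean $\mu^*$ and the mean of that arm.

Most work assumes $\mathbb P(\Delta\le x)\asymp x^\beta$, and the earliest results concern the cumulative regret (Berry et al., 1997; Wang et al., 2008; Bonald and Proutière, 2013). Carpentier and Valko (2015) showed that the minimax simple regret is, up to logarithms,
$$n^{-1/\max(2,\beta)}.\tag{1}$$
They also observed that the exponent becomes $1/\max(1,\beta)$ for rewards in $[0,1]$ with $\mu^*=1$, where all good arms have a small variance.

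Later work allows arbitrary distributions of the means (Aziz et al., 2018; Katz-Samuels and Jamieson, 2020; Zhao et al., 2023; Gong and Sellke, 2023; Pilliat, 2025). It uses a one-parameter family of arms or a common sub-Gaussian constant. The general bounds of Zhao et al. and of Pilliat ask for at least order $\varepsilon^{-2}$ samples to reach regret $\varepsilon$. The instance-dependent lower bounds of Katz-Samuels and Jamieson and of Zhao et al. concern Gaussian arms of equal variance.

Carpentier and Valko define two objects: the *arm reservoir*, which is a distribution of distributions, and the *mean reservoir* that it induces. Their two exponents show that the second object does not determine the regret. We ask **what property of the arm reservoir does**. To our knowledge, this question has not been considered. Our results are the following.

- We define a complexity $\Psi$ of the arm reservoir and prove that every algorithm, on every reservoir, has expected simple regret at least $\Psi(Cn\log(en))/16$. The logarithm is necessary.
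- On any family that can be estimated at the parametric rate, we match this bound up to logarithmic factors in the budget.
- We give three extensions.
  - For Gaussian arms whose standard deviation is independent of the gap, with $\mathbb P(\sigma\le s)=s^\alpha$ and $\beta<2$, the optimal simple regret is of exact order $n^{-(2+\alpha)/(2\alpha+2\beta)}$. This is polynomially smaller than (1).
  - For bounded arms and an unknown reservoir, we find the minimax exponent for all $\alpha,\beta>0$ and attain it without knowing any parameter.
  - We characterize the cumulative regret in the same way. For the Gaussian arms above with $\beta<1$, it is polynomially smaller than $\sqrt n$.

Unequal variances have been studied in best arm identification (Lu et al., 2021), where noisier arms need *more* samples. Closer in spirit are Azizzadenesheli et al. (2023), who choose among items observed once with known noise levels, and Russo et al. (2017), who aim for actions that are quick to learn. The Hellinger distance also governs minimax rates in estimation (Donoho and Liu, 1991) and in interactive decision making (Foster et al., 2021). Those theories concern the worst case over a class, whereas ours concerns a given reservoir and depends on how its mass is spread.

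## 2 Setting

**Learning setting.** Let $\mathcal P$ be a family of distributions on $\mathbb R$ with finite means. We assume that it is separable for the Hellinger distance, defined by
$$h(\nu,\nu')^2=1-\int\sqrt{d\nu\,d\nu'}\in[0,1].$$
The arm reservoir is a Borel probability measure $\Pi$ on $\mathcal P$. Let $\mu^*$ be the essential supremum of the mean $\mu(\nu)$ under $\Pi$, and let $\Delta(\nu)=\mu^*-\mu(\nu)$. We assume that $\Delta\le1$ almost surely.

The arms $\nu_1,\nu_2,\dots$ are i.i.d. from $\Pi$ and are numbered in the order of their first pull. After $n$ pulls, the learner has drawn $K$ arms and pulled arm $i$ a total of $T_i$ times. It outputs $\hat k\le K$ and suffers $r_n=\Delta(\nu_{\hat k})$. We write
$$r_n^*=\inf\mathbb E\,r_n,$$
where the infimum is over all randomized algorithms, including those that know $\Pi$.

**Assumption on the samples.** Our general lower bounds need nothing more. The matching upper bounds use the following condition.

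**Assumption 1 (Parametric rate).** There are $D\ge1$ and estimators $\hat\nu_t$, based on $t$ i.i.d. samples, such that $\mathbb E_\nu\,h(\hat\nu_t,\nu)^2\le D/t$ for all $\nu\in\mathcal P$ and $t\ge1$.

This covers Gaussians with unknown mean and variance, distributions on a fixed finite set, and translates of a uniform distribution (Appendix A).

**Complexity of the arm reservoir.** We assume no regularity of $\Pi$. A *target* is a Borel set $A\subset\mathcal P$ with $\Pi(A)>0$, together with a resolution $\rho\in(0,1]$. Write $h(\nu,A)=\inf_{\nu'\in A}h(\nu,\nu')$. The *cost* and the *loss* of a target are
$$H(A,\rho)=\frac1{\Pi(A)}\int\frac{\Pi(d\nu)}{\max(h(\nu,A),\rho)^2},\qquad W(A,\rho)=\frac1{\Pi(A)}\int_{h(\nu,A)<\rho}\Delta(\nu)\,\Pi(d\nu).$$
The cost counts the pulls spent on testing arms, per arm of $A$ found. The loss adds up the gaps of the arms that cannot be told from $A$ at resolution $\rho$. For $m\ge1$, define the nonincreasing function
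$$\Psi(m)=\inf\{W(A,\rho):H(A,\rho)\le m\}.$$

## 3 Main results

We first show that no algorithm does much better than the best target. We then give an algorithm that attains the performance of any given target.

### 3.1 Lower bounds

**Theorem 1 (Lower bound).** *For every reservoir and every $n\ge1$,*
$$r_n^*\ge\tfrac1{16}\,\Psi\big(4500\,n\log(en)\big).$$

The proof is in Appendix C. It describes an algorithm by two functions on $\mathcal P$,
$$f(\nu)=\sum_{i\le n}\mathbb P(\hat k=i\mid\nu_i=\nu),\qquad g(\nu)=\sum_{i\le n}\mathbb E[T_i\mid\nu_i=\nu].$$
Thus $f$ is the density of the recommended arm with respect to $\Pi$, and $g$ is the density of the pulls. The key fact is that $f$ can vary quickly only where many pulls are spent.

**Lemma 1.** *For every algorithm and all $\nu,\nu'\in\mathcal P$,*
$$\big|\sqrt{f(\nu)}-\sqrt{f(\nu')}\big|\le5\,h(\nu,\nu')\sqrt{\min(g(\nu),g(\nu'))}.$$

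As in the proof of Cheeger's inequality, a suitable level set of $f$ then gives a target of small cost and small loss.

**Remark 1.** The cost resembles the complexity $\sum_i\Delta_i^{-2}$ of best arm identification (Audibert et al., 2010). The difference is that the learner *chooses* the set from which distances are measured. The best choice need not have the form $\{\Delta\le\varepsilon\}$. In Section 4.1 it contains a vanishing fraction of the $\varepsilon$-optimal arms.

### 3.2 Sieve and its upper bounds

**The Sieve algorithm.** Sieve examines one arm at a time and tests its distance to $A$ at finer and finer scales.

> **Algorithm 1: Sieve**
>
> **Parameters:** a target $(A,\rho)$ and an integer $q\ge4$. Set $J=\lceil\log_2(1/\rho)\rceil$ and $q_j=q+\min(j,J-j)$.
>
> 1. Draw a new arm.
> 2. For stages $j=0,\dots,J$:
>    - Take $q_j$ fresh blocks of $\lceil64D4^j\rceil$ samples, and compute $\hat\nu$ on each block.
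>    - Unless more than half of the blocks give $h(\hat\nu,A)<2^{-j-1}$, discard the arm and return to step 1.
> 3. Accept the arm and stop.

**Discussion.** Testing arms one at a time is classical (Berry et al., 1997; Malloy et al., 2013; Chan and Hu, 2018; Gong and Sellke, 2023), as is the majority vote. What matters here is the choice of the set being tested. The numbers $q_j$ are smallest at the first and last stages, which avoids logarithmic factors in Section 4.1.

**Main result.** To respect the budget, we split it into $\lceil\log_2(1/\delta)\rceil$ equal periods and restart Sieve in each. We recommend the first accepted arm, or any arm if none is accepted.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, and let $m\ge1$ and $0<\delta\le1/2$. There is a universal constant $C$ such that, if $n\ge CDm\log(m/\delta)\log(1/\delta)$, then*
$$r_n^*\le3\Psi(m)+2\delta.$$

*Short proof sketch.* An arm of $A$ is accepted with probability at least $3/4$. An arm at distance $d\ge\rho$ from $A$ is usually discarded after about $D/d^2$ pulls. Sieve therefore stops after about $DH(A,\rho)$ pulls, with an arm within $\rho$ of $A$. The full proof is in Appendix B.

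**Discussion.** Take $\delta$ polynomially small. Under Assumption 1, Theorems 1 and 2 give, for every $\gamma>0$,
$$r_n^*=n^{-\gamma+o(1)}\quad\Longleftrightarrow\quad\Psi(m)=m^{-\gamma+o(1)}.$$
Both proofs use only that $\Delta$ takes values in $[0,1]$. Replacing it by $\mathbf 1\{\Delta>\varepsilon\}$ characterizes the probability of missing an $\varepsilon$-optimal arm in the same way.

## 4 Extensions

### 4.1 Case of Gaussian arms with unequal variances

Let $\Pi_{\alpha,\beta}$ be the law of $\mathcal N(\mu^*-\Delta,\sigma^2)$, where $\Delta$ and $\sigma$ are independent and
$$\mathbb P(\Delta\le x)=x^\beta,\qquad\mathbb P(\sigma\le s)=s^\alpha,\qquad x,s\in[0,1].$$
The learner does not observe $\sigma$.

**Theorem 3.** *Let $\alpha>0$ and $0<\beta<2$. On $\Pi_{\alpha,\beta}$, with constants that depend only on $\alpha$ and $\beta$,*
$$r_n^*\asymp n^{-\gamma},\qquad\gamma=\frac{2+\alpha}{2(\alpha+\beta)}>\frac12.$$
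*Moreover, for every $\beta>0$, an algorithm that draws $\bar K=\mathbb EK$ arms on average has*
$$\mathbb E\,r_n\ge c\max\Big(\bar K^{-1/\beta},\ (\bar Kn^{\alpha/2})^{-1/(\alpha+\beta)}\Big).\tag{2}$$

The proof is in Appendix D. The target is $A=\{\Delta\le\varepsilon,\ s/2\le\sigma\le s\}$ with $\rho=\varepsilon/s$, and its cost is of order
$$\varepsilon^{-\beta}s^{-\alpha}+s^2/\varepsilon^2.\tag{3}$$
The first term pays for finding an arm that is both good and quiet. The second pays for measuring it. Balancing the two over $s$ gives $\gamma$.

**Discussion.** The SiRI algorithm of Carpentier and Valko draws order $n^{\beta/2}$ arms, so by (2) its regret is at least of order $n^{-1/2}$. A rate-optimal algorithm must draw order $n$ arms, however small $\beta$ is.

Such an algorithm passes over many arms better than the one it typically returns. On average it draws $\bar K(\mathbb Er_n)^\beta\asymp n^{1-\beta\gamma}$ arms whose gap is below its own expected regret. For $\alpha=\beta=1$, the regret is of order $n^{-3/4}$ and there are order $n^{1/4}$ such arms.

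### 4.2 Dealing with an unknown reservoir

No single algorithm attains $\Psi$ on all reservoirs. Take two equally likely Gaussian types, with variances $1$ and $4$, and give one of them mean $0$ and the other mean $-n^{-1/2}$. For either assignment, $\Psi(m)=0$ once $m$ exceeds a constant. Even if the types are revealed, the two assignments are at Kullback–Leibler divergence at most $1/2$ after $n$ pulls. By Pinsker's inequality, every algorithm has expected regret at least $n^{-1/2}/4$ on one of them.

The gain from quiet arms, however, requires neither knowledge of $\Pi$ nor Assumption 1. Let $\mathcal S_{\alpha,\beta}$ be the class of reservoirs of arbitrary distributions on $[0,1]$ such that
$$\kappa x^\beta s^\alpha\le\Pi(\Delta\le x,\ \sigma\le s)\le\kappa'x^\beta s^\alpha\quad\text{for all }x,s\in(0,1].\tag{4}$$
Here $\sigma$ is the standard deviation of the arm and $\kappa,\kappa'>0$ are fixed.

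Let $\ell=4\log(2n)$ and $z_t=\sqrt{\ell/t}$. For an arm with $t$ samples, let $\hat\mu$ be its sample mean and $\hat\sigma^2$ its unbiased sample variance, with $\hat\sigma=0$ if $t=1$. Its confidence width is $w=2\hat\sigma z_t+5z_t^2$.

> **Algorithm 2: Quiet-UCB**
>
> Set $n'=\lfloor n/(1+\log_2n)^2\rfloor$. For each pair of powers of two $N\in[1,n']$ and $s\in[1/n,1]$, make a run of at most $n'$ pulls:
>
> 1. Draw $N$ new arms and pull each once.
> 2. Call an arm of this run *eligible* if currently $\hat\sigma\le s+2z_t$. While pulls and eligible arms remain, pull the eligible arm with the largest $\hat\mu+w$.
>
> **Output:** the arm that achieved the largest value of $\hat\mu-w$ at any time.

Sampling by upper confidence bounds in groups of several sizes, and recommending by lower bounds, follows Katz-Samuels and Jamieson (2020) and Pilliat (2025). Empirical Bernstein indices were used in this setting by Wang et al. (2008) and by Carpentier and Valko (2015). The new ingredient is the cap on the variance.

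**Theorem 4.** *Let $\alpha,\beta>0$ and*
$$\bar\gamma=\min\Big(1,\ \frac1\beta,\ \frac{2+\alpha}{2(\alpha+\beta)}\Big).$$
*For $n$ large enough, Quiet-UCB satisfies $\mathbb Er_n\le C(\log^5n/n)^{\bar\gamma}$ on all of $\mathcal S_{\alpha,\beta}$. Conversely, if $\kappa\le1/2$ and $\kappa'\ge16^{\alpha+\beta}$, then every algorithm has $\sup_{\mathcal S_{\alpha,\beta}}\mathbb Er_n\ge cn^{-\bar\gamma}$. The constants depend only on $\alpha,\beta,\kappa,\kappa'$.*

The proof is in Appendix E.

**Discussion.** There are three regimes. For $\beta\ge2$, good arms are so rare that quiet ones do not help. For $1-\alpha/2<\beta<2$, the exponent is that of Theorem 3. For $\beta\le1-\alpha/2$, the rate stops at $1/n$, because an arm that looks quiet may hide a rare low reward.

### 4.3 Cumulative regret

Let $R_n=\sum_iT_i\Delta(\nu_i)$ and $R_n^*=\inf\mathbb ER_n$. Define
$$\Phi(n)=\inf_{A:\,\Pi(A)>0}\frac1{\Pi(A)}\int\Delta(\nu)\min\big(n,h(\nu,A)^{-2}\big)\,\Pi(d\nu).$$

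**Theorem 5.** *For every reservoir, $R_n^*\ge\Phi(n)/(200\log(en))$. Under Assumption 1, $R_n^*\le3500\,D\log(en)\,\Phi(n)$. On $\Pi_{\alpha,\beta}$ with $\beta<1$,*
$$R_n^*\asymp n^{\frac{\alpha+2\beta}{2(1+\alpha+\beta)}}.$$

The proof is in Appendix F. The last exponent is smaller than the exponent $1/2$ that Wang et al. (2008) obtain for $\beta<1$ and general noise.

## 5 Examples

**One mean reservoir, several rates.** In each row below, $\mathbb P(\Delta\le x)=x^\beta$. The first two rows recover the exponents of Carpentier and Valko. The first and third rows show, after rescaling the noise, that even the joint law of mean and variance does not determine the rate.

| Arms | Exponent of $1/n$ in $r_n^*$ |
|---|---|
| Gaussian, unit variance | $1/\max(2,\beta)$ |
| Bernoulli, $\mu^*=1$ | $1/\max(1,\beta)$ |
| Uniform noise on $[-1,1]$ | $1/\max(1,\beta)$ |
| $\Pi_{\alpha,\beta}$ with $\beta<2$ | $(2+\alpha)/(2\alpha+2\beta)$ |

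To check the first three rows, write $\nu_x$ for the arm of gap $x$ and let $a=2,1,1$ respectively. Then $h(\nu_x,\nu_y)^2\le|x-y|^a$, and $h(\nu_x,\nu_y)^2\ge cx^a$ for $y\le x/2$. The target $A=\{\Delta\le\varepsilon\}$, $\rho=\varepsilon^{a/2}$ has $W\le C\varepsilon$ and $H\le C\varepsilon^{-\max(a,\beta)}\log(e/\varepsilon)$. In the other direction, the argument of Appendix D.2 gives $\mathbb P(r_n\le\varepsilon)\le\min(n\varepsilon^\beta,\frac14+Cn\varepsilon^a)$ for small $\varepsilon$.

**The logarithm in Theorem 1 is necessary.** For $j=1,\dots,J$, let an arm of type $j$ pay $2^j$ with probability $2^{-j}$ and $0$ otherwise, and give this type mass $2^{j-J-2}$. Put the remaining mass, which is at least $1/2$, on the arm $\delta_0$ that always pays $0$. All gaps are $0$, except that $\Delta(\delta_0)=1$.

Pulling new arms once each until a nonzero reward appears gives $r_n^*\le e^{-L}$ for $n=\lceil L2^{J+2}/J\rceil$. On the other hand, a target with $W<1/2$ must have $h(\delta_0,A)\ge\rho$. If $j$ is the largest type in $A$, then $\Pi(A)\le2^{j-J-1}$ and $h(\delta_0,A)^2\le2^{-j}$, so $H\ge2^J$. Thus $\Psi(m)\ge1/2$ for all $m<2^J$, and $2^J\sim n\log_2n/(4L)$ for fixed $L$ as $J\to\infty$.

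**Conclusion.** On a parametric family, the optimal regret is governed by the cheapest set of good arms that can be separated from the rest of the reservoir in Hellinger distance. When variances differ, searching for a small set of quiet arms can improve the rate polynomially. We have not determined the optimal logarithmic factors in Theorems 2 and 4 or in the general bounds of Theorem 5.

## A Additional notation

We generate $n$ arms, $n$ samples of each, and the learner's randomness in advance. Conditioning on $\nu_i=\nu$ means drawing the samples of arm $i$ from $\nu$ and leaving the rest unchanged. This defines $f$ and $g$ at every $\nu\in\mathcal P$, and both are continuous for $h$. The event $\{T_i\ge1\}$ does not depend on arm $i$, and $T_1\ge1$. Therefore
$$\int f\,d\Pi=1,\quad\int\Delta f\,d\Pi=\mathbb Er_n,\quad\int g\,d\Pi\le n,\quad f\le\bar K\le n,\quad g\ge1.\tag{5}$$
We set $h(\nu,\emptyset)=\infty$. The constants $c,C$ may change from line to line. In statements about $\Pi_{\alpha,\beta}$ or $\mathcal S_{\alpha,\beta}$ they may depend on $\alpha,\beta,\kappa,\kappa'$.

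For Gaussians,
$$1-h\big(\mathcal N(\mu,\sigma^2),\mathcal N(\mu',\sigma'^2)\big)^2=\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\,\exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big).\tag{6}$$
By equivariance, the risk of $\mathcal N(\hat\mu,\hat\sigma^2)$ can be computed at $\mathcal N(0,1)$. There (6) gives $h^2\le(\hat\sigma^2-1)^2+\hat\mu^2/4$, whose mean is at most $5/t$ for $t\ge2$. Since $h\le1$, Assumption 1 holds with $D=5$.

On a set of $D$ points, Assumption 1 holds for the empirical distribution, because $h^2\le\chi^2$. For uniform noise on $[-1,1]$, it holds with $D=1$ when the mean is estimated by the largest sample minus one.

## B Full proof of Theorem 2

### B.1 One arm

Let $p(\nu)$ be the probability that Sieve accepts an arm $\nu$, and let $N(\nu)$ be the expected number of pulls spent on it. Put
$$d(\nu)=\max(h(\nu,A),\rho),\qquad j(\nu)=\lceil\log_2(1/d(\nu))\rceil\le J.$$
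Then $4^{j(\nu)}\le4/d(\nu)^2$.

Call a block of stage $j$ *inaccurate* if $h(\hat\nu,\nu)\ge2^{-j-1}$. By Markov's inequality, this has probability at most $1/16$. So at least half of the blocks are inaccurate with probability at most $2^{q_j}16^{-q_j/2}=2^{-q_j}$. Outside that event, the triangle inequality shows that the arm passes the stage if $\nu\in A$, and fails it if $h(\nu,A)\ge2^{-j}$.

Since $\sum_j2^{-q_j}\le4\cdot2^{-q}\le1/4$, we get $p\ge3/4$ on $A$.

If $h(\nu,A)\ge\rho$, each stage $j\ge j(\nu)$ is passed with probability at most $2^{-q}$, independently of the other stages. Hence
$$p(\nu)\le2^{-q(J-j(\nu)+1)}\le4\cdot2^{-q}\rho^2/d(\nu)^2.\tag{7}$$
If $h(\nu,A)<\rho$, then $j(\nu)=J$. In both cases, a stage $j\ge j(\nu)$ is reached with probability at most $16^{-(j-j(\nu))}$. Using $q_j\le q_{j(\nu)}+|j-j(\nu)|$, we obtain
$$N(\nu)\le65D\,4^{j(\nu)}\sum_jq_j4^{-|j-j(\nu)|}\le130D\,q_{j(\nu)}4^{j(\nu)}.\tag{8}$$

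### B.2 The search without a budget

Let $\bar p=\int p\,d\Pi\ge\frac34\Pi(A)$. Successive arms give i.i.d. trials. The accepted arm $\nu_{\rm acc}$ therefore has law $p\,d\Pi/\bar p$, and the expected total number of pulls is $M=\int N\,d\Pi/\bar p$. By (7) and (8),
$$M\le700D(q+J)H,\qquad\mathbb E\Delta(\nu_{\rm acc})\le\tfrac43\big(W+4\cdot2^{-q}\rho^2H\big).$$

### B.3 Restarts

Take a target with $H\le m$ and set $q=\lceil\log_2(16\rho^2H/\delta)\rceil$. Since $\rho^2H\ge1$, we have $q\ge4$. Also $q+J\le\log_2(64m/\delta)$.

If $C$ is large enough, each period has at least $2M$ pulls. By Markov's inequality it then ends with an acceptance with probability at least $1/2$. Conditioning on this event at most doubles the expected gap. All periods fail with probability at most $\delta$. Hence
$$\mathbb Er_n\le\tfrac83\big(W+4\cdot2^{-q}\rho^2H\big)+\delta\le3W+2\delta.$$
Taking the infimum over targets completes the proof. ∎

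## C Full proof of Theorem 1

### C.1 Proof of Lemma 1

The first step is a stopped form of the subadditivity of $h^2$ (see Jayram, 2009; Foster et al., 2021). We include a direct proof.

Fix $i$ and write $h=h(\nu,\nu')$. Let $\mathcal G_t$ be generated by the first $t$ samples $X_1,\dots,X_t$ of arm $i$ and by all the randomness that does not concern arm $i$. Then $T=T_i$ is a bounded stopping time, and $\{\hat k=i\}\in\mathcal G_T$.

Let $P$, $P'$ and $Q$ be the laws under which these samples come from $\nu$, $\nu'$ and $\lambda=(\nu+\nu')/2$ respectively. Put
$$a_t=\prod_{u\le t}\sqrt{\tfrac{d\nu}{d\lambda}(X_u)},\qquad b_t=\prod_{u\le t}\sqrt{\tfrac{d\nu'}{d\lambda}(X_u)}.$$
The $Q$-martingales $a_t^2$ and $b_t^2$ are the densities of $P$ and $P'$ on $\mathcal G_t$. Moreover, $\mathbb E_Q[a_{t+1}b_{t+1}\mid\mathcal G_t]=(1-h^2)a_tb_t$.

Let $\tau=\min(T,\inf\{t:a_t>2b_t\})$. Then
$$\mathbb E_Q(a_\tau-b_\tau)^2=2-2\,\mathbb E_Qa_\tau b_\tau=2h^2\sum_{t\ge0}\mathbb E_Q\big[a_tb_t\mathbf 1\{\tau>t\}\big]\le4h^2\,\mathbb E_{P'}T,$$
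because $a_tb_t\le2b_t^2$ on $\{\tau>t\}$. On $\{\tau<T\}$ we have $a_\tau>2b_\tau$, and therefore
$$\mathbb E_Q\big[(a_T-b_T)^2\mid\mathcal G_\tau\big]\le a_\tau^2+b_\tau^2\le5(a_\tau-b_\tau)^2.$$
So $\mathbb E_Q(a_T-b_T)^2\le20h^2\,\mathbb E_{P'}T$. By the triangle inequality in $L^2(Q)$,
$$\Big(\sqrt{P(\hat k=i)}-\sqrt{P'(\hat k=i)}\Big)^2\le20h^2\,\mathbb E[T_i\mid\nu_i=\nu'].$$

Now sum over $i$. The triangle inequality in $\mathbb R^n$ gives $(\sqrt{f(\nu)}-\sqrt{f(\nu')})^2\le20h^2g(\nu')$. Exchanging $\nu$ and $\nu'$ proves the lemma. ∎

### C.2 Extracting a target

Fix an algorithm. Let $\rho=1/(15\sqrt n)$, and for $0<u<n$ let
$$A_u=\{\nu:f(\nu)>u,\ g(\nu)\le2nf(\nu)\}.$$
Define
$$\pi(u)=\Pi(A_u),\qquad w(u)=\int_{h(\nu,A_u)<\rho}\Delta\,d\Pi,\qquad\eta(u)=\int\frac{d\Pi}{\max(h(\nu,A_u),\rho)^2}.$$

*Mass.* By (5), the integral of $f$ over $\{g>2nf\}$ is at most $1/2$. Since $f\le n$, it follows that $\int_0^n\pi(u)\,du\ge1/2$.

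*Loss.* Suppose $h(\nu,\nu')<\rho$ with $\nu'\in A_u$. Lemma 1, used with $g(\nu')$, gives
$$\sqrt{f(\nu)}\ge\big(1-5\rho\sqrt{2n}\big)\sqrt{f(\nu')}>\sqrt u/2.$$
So $h(\nu,A_u)<\rho$ forces $u<4f(\nu)$. By Fubini's theorem, $\int_0^nw(u)\,du\le4\,\mathbb Er_n$.

*Cost.* If $u\ge4f(\nu)$ and $\nu'\in A_u$, then $\sqrt{f(\nu')}-\sqrt{f(\nu)}\ge\sqrt u/2$. Lemma 1, now used with $g(\nu)$, gives
$$h(\nu,A_u)^{-2}\le100\,g(\nu)/u.\tag{9}$$
Splitting the range of $u$ at $\max(1,4f(\nu))$, we get
$$\int_0^n\frac{du}{\max(h(\nu,A_u),\rho)^2}\le\frac{1+4f(\nu)}{\rho^2}+100\,g(\nu)\log n.$$
By (5), $\int_0^n\eta(u)\,du\le\Lambda$, where $\Lambda=1125\,n\log(en)$.

*Choice of the level.* For any $r>\mathbb Er_n$, the three bounds give
$$\int_0^n\Big(\pi(u)-\frac{w(u)}{16r}-\frac{\eta(u)}{4\Lambda}\Big)\,du>0.$$
The integrand is thus positive for some $u$. For that $u$ we have $\Pi(A_u)>0$, $W(A_u,\rho)\le16r$ and $H(A_u,\rho)\le4\Lambda$. Hence $\Psi(4\Lambda)\le16r$. Let $r$ decrease to $\mathbb Er_n$. ∎

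## D Full proof of Theorem 3

### D.1 Upper bound

Let $0<\varepsilon\le s\le1$, and take $A=\{\Delta\le\varepsilon,\ s/2\le\sigma\le s\}$ and $\rho=\varepsilon/s$. Then $\Pi(A)\asymp\varepsilon^\beta s^\alpha$.

Consider an arm with $j(\nu)=j\ge3$. It is at distance less than $2^{1-j}\le1/4$ from some $\nu'\in A$. By (6), this forces $\sigma\le2s$ and $|\mu(\nu)-\mu(\nu')|\le5s\,2^{1-j}$. Also $\varepsilon=s\rho\le s2^{1-j}$ and $s2^{-J}\le\varepsilon$. Therefore
$$\Delta(\nu)\le12\,\varepsilon\,2^{J-j},\qquad\Pi(j(\nu)=j)\le C\,2^{\beta(J-j)}\,\Pi(A).\tag{10}$$

Fix the constant $q=4+\lceil2\gamma\rceil$. By (8), arms with $j(\nu)\le2$ have $N(\nu)\le C$. For the others we use (8), (10) and $q_j\le q+J-j$. Since $\beta<2$,
$$M\le\frac C{\Pi(A)}+C4^J\sum_{i\ge0}(q+i)2^{-(2-\beta)i}\le C\big(\varepsilon^{-\beta}s^{-\alpha}+s^2/\varepsilon^2\big).$$
Every arm satisfies $p(\nu)\le2^{-q(J-j(\nu))}$, so in the same way
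$$\mathbb E\Delta(\nu_{\rm acc})\le\frac{C\rho^q}{\Pi(A)}+C\varepsilon\sum_{i\ge0}2^{(1+\beta-q)i}.$$
Choose $s=\varepsilon^{(2-\beta)/(2+\alpha)}$. Then $\Pi(A)\asymp\rho^2=\varepsilon^{1/\gamma}$. Thus, for every $\varepsilon\in(0,1]$,
$$M\le C_1\varepsilon^{-1/\gamma},\qquad\mathbb E\Delta(\nu_{\rm acc})\le C_1\varepsilon.$$

To respect the budget, run Sieve with $\varepsilon_l=2^l\varepsilon$ for $l=0,1,\dots$, as long as $\varepsilon_l\le1$. Give each level two independent periods of $\lceil2C_1\varepsilon_l^{-1/\gamma}\rceil$ pulls, and stop at the first acceptance. This takes at most $C\varepsilon^{-1/\gamma}$ pulls in total.

Level $l$ is reached with probability at most $4^{-l}$, and all levels fail with probability at most $\varepsilon^2$. As in B.3,
$$\mathbb Er_n\le\sum_l4^{-l}\cdot2C_1\varepsilon_l+\varepsilon^2\le C\varepsilon.$$
Take $\varepsilon$ to be a large multiple of $n^{-\gamma}$. If this exceeds $1$, the claim is trivial.

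### D.2 Lower bound

Index the arms by $(x,\sigma)$, where $x$ is the gap. We use only the law of $(x,\sigma)$ and the bound
$$h(\nu_{x,\sigma},\nu_{y,\sigma})\le|x-y|/\sigma,\tag{11}$$
which follows from (6).

Let $\lambda=8^{1/\beta}$, $\varepsilon\le1/\lambda$ and $s=5\lambda\varepsilon\sqrt n$. For $x\le\varepsilon$ and $\sigma>s$, Lemma 1 gives
$$f(x,\sigma)\le2f(\lambda x,\sigma)+50\frac{\lambda^2\varepsilon^2}{s^2}\,g(\lambda x,\sigma)=2f(\lambda x,\sigma)+\frac2n\,g(\lambda x,\sigma).$$
For any $F\ge0$, a change of variables gives $\int_0^\varepsilon F(\lambda x)\,d(x^\beta)\le\frac18\int_0^1F(x)\,d(x^\beta)$. With (5), the integral of $f$ over $\{x\le\varepsilon,\ \sigma>s\}$ is therefore at most $\frac18(2+2)=\frac12$.

On $\{x\le\varepsilon,\ \sigma\le s\}$ we use $f\le\bar K$. Altogether,
$$\mathbb P(r_n\le\varepsilon)\le\tfrac12+\bar K\varepsilon^\beta\min(1,5\lambda\varepsilon\sqrt n)^\alpha.$$
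The right side is at most $3/4$ when $\varepsilon$ is a small enough multiple of the maximum in (2). This proves (2). Since $\bar K\le n$, it also gives $r_n^*\ge cn^{-\gamma}$. ∎

## E Full proof of Theorem 4

### E.1 Favorable event

For $t$ i.i.d. samples in $[0,1]$, Bernstein's inequality gives $|\hat\mu-\mu|\le2\sigma z_t+z_t^2$ with probability at least $1-2e^{-\ell}$. For $t\ge2$, Theorem 10 of Maurer and Pontil (2009) gives $|\hat\sigma-\sigma|\le\sqrt{2\ell/(t-1)}$ with the same probability.

So, outside an event of probability $4n^2e^{-\ell}$, all arms at all times satisfy
$$|\hat\sigma-\sigma|\le2z_t,\qquad|\hat\mu-\mu|\le w.$$
We work on this event. An arm with $\sigma\le s$ is then always eligible. An eligible arm has $\sigma\le s+4z_t$ and $w\le2sz_t+9z_t^2$.

### E.2 Upper bound

Let $s$ be a power of two with $\sqrt\varepsilon\le s\le1$. Suppose that, for a large constant $C_2$,
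$$n\ge C_2\,\ell^5\big(\varepsilon^{-\beta}s^{-\alpha}+s^2/\varepsilon^2\big).\tag{12}$$
Let $N$ be the smallest power of two that is at least $\ell/(\kappa\varepsilon^\beta s^\alpha)$, and let $m=\lceil\ell s^2/\varepsilon^2\rceil$. By (12), $m\le n$ and the algorithm makes the run $(N,s)$.

By (4), except with probability $e^{-\ell}$, this run contains an arm with $\Delta\le\varepsilon$ and $\sigma\le s$. That arm is always eligible, so the run uses all $n'$ pulls. Moreover, an arm with $t$ samples is pulled again only if it is eligible and $\hat\mu+w\ge\mu^*-\varepsilon$. In that case
$$\mu\ge\hat\mu-w\ge\mu^*-\varepsilon-4sz_t-18z_t^2.\tag{13}$$
For $t=m$ we have $sz_t\le\varepsilon$ and $z_t^2\le\varepsilon$. So if some arm is pulled $m+1$ times, a lower confidence bound of at least $\mu^*-23\varepsilon$ is recorded, and $r_n\le23\varepsilon$.

Suppose instead that no arm of the run is pulled more than $m$ times. For $t<m$ we have $\varepsilon\le sz_t$. By (13), arm $i$ is then pulled at most
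$$Y_i=1+\#\{1\le t<m:\ \Delta_i\le18z_t(s+z_t),\ \sigma_i\le4(s+z_t)\}$$
times. The $Y_i$ are i.i.d. and at most $m$.

The upper bound in (4) extends to all $x,s>0$, because $\Delta,\sigma\le1$. Hence
$$\mathbb EY_i\le1+\ell+C\sum_{\ell<t<m}\big(s^{\alpha+\beta}z_t^\beta+z_t^{\alpha+2\beta}\big).$$
In this sum $\varepsilon/s\le z_t\le1$, so $z_t^a\le(\ell/t)\big(1+(\varepsilon/s)^{a-2}\big)$ for every $a>0$. Also $(\varepsilon/s)^{\alpha+2\beta}\le\varepsilon^\beta s^\alpha$, since $\varepsilon\le s^2$. It follows that
$$\mathbb EY_i\le C\ell^2\big(1+(s/\varepsilon)^2\varepsilon^\beta s^\alpha\big).$$

We have $\mathbb Ee^{Y_i/m}\le e^{2\mathbb EY_i/m}$. So, except with probability $e^{-\ell}$,
$$\sum_{i\le N}Y_i\le2N\,\mathbb EY_1+m\ell\le C\ell^3\big(\varepsilon^{-\beta}s^{-\alpha}+s^2/\varepsilon^2\big)<n'.$$
This contradicts the fact that the run uses $n'$ pulls. The exceptional probabilities add up to at most $1/n$, so (12) implies $\mathbb Er_n\le23\varepsilon+1/n$.

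Finally, let $\theta$ be the point of $[0,1/2]$ closest to $(2-\beta)/(2+\alpha)$, and let $s$ be $\varepsilon^\theta$ rounded up to a power of two. In each of the three regimes, the bracket in (12) is at most $C\varepsilon^{-1/\bar\gamma}$. Taking $\varepsilon=(C\ell^5/n)^{\bar\gamma}$ proves the upper bound.

### E.3 Lower bound

Let $Z$ have density $\varphi(z)=L^{-1}\cos^2(\pi z/(2L))$ on $[-L,L]$, where $L=(1/3-2/\pi^2)^{-1/2}\in(2,3)$. Then $Z$ has mean $0$ and variance $1$, and $\int((\sqrt\varphi)')^2=\pi^2/(4L^2)<1$.

The arms with rewards $-x+\sigma Z$ therefore satisfy (11). Give $(x,\sigma)$ the law of Section 4.1. By D.2, every algorithm has
$$\mathbb Er_n\ge c\max\big(n^{-1/\beta},\ n^{-(2+\alpha)/(2\alpha+2\beta)}\big).$$
The map $X\mapsto(X+4)/8$ sends the rewards into $[0,1]$ and the means into $[3/8,1/2]$. The resulting reservoir satisfies (4) with constants $1$ and $8^{\alpha+\beta}$.

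It remains to prove the bound $c/n$. Mark each arm of this reservoir independently with probability $1/2$. Replace each reward of a marked arm by $0$, independently with probability $1/(4n)$. Marking increases the gap by at least $3/(32n)$, and it divides the standard deviation by at most $2$. The new reservoir thus satisfies (4) with constants $1/2$ and $16^{\alpha+\beta}$.

Couple a run on the new reservoir with the run in which no reward is replaced. The output of the latter is independent of the marks, and the two runs differ with probability at most $1/4$. The recommended arm is therefore marked with probability at least $1/4$, which gives $\mathbb Er_n\ge3/(128n)$. ∎

## F Full proof of Theorem 5

*Lower bound.* Given an algorithm, recommend the arm that it pulls at a uniformly random round. Then $f=g/n\ge1/n$ and $\int\Delta g\,d\Pi=\mathbb ER_n$. The sets of C.2 are now $A_u=\{f>u\}$, so $\int_0^n\Pi(A_u)\,du=1$. By (9),
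$$\int_0^n\min\big(n,h(\nu,A_u)^{-2}\big)\,du\le4nf(\nu)+100\,g(\nu)\log(n^2)\le200\log(en)\,g(\nu).$$
Multiply by $\Delta(\nu)$ and integrate with respect to $\Pi$. The left side becomes at least $\int_0^n\Phi(n)\Pi(A_u)\,du=\Phi(n)$, and the right side becomes $200\log(en)\,\mathbb ER_n$.

*Upper bound.* Run Sieve with $\rho=n^{-1/2}$ and $q=4$, without restarts. Its last stage takes more than $n$ pulls, so it does not stop before the horizon. Its regret is at most that of the complete search, which gives
$$\mathbb ER_n\le\frac1{\bar p}\int\Delta N\,d\Pi.$$
The claim follows from (8) and $4+J\le5\log(en)$.

*The reservoir $\Pi_{\alpha,\beta}$ with $\beta<1$.* Use the target of D.1 with $\varepsilon=n^{-(2+\alpha)/(2+2\alpha+2\beta)}$ and $s=\varepsilon\sqrt n\le1$. By (8) and (10),
$$\mathbb ER_n\le\frac C{\Pi(A)}+C\varepsilon4^J\sum_{i\ge0}(4+i)2^{-(1-\beta)i}\le C\big(\varepsilon^{-\beta}s^{-\alpha}+n\varepsilon\big)\le Cn\varepsilon.$$
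This is the announced rate.

Conversely, let $R=\mathbb ER_n$ for any algorithm. The first pulls of the arms alone give $R\ge\bar K\beta/(1+\beta)$. Applying (2) to the arm pulled at a random round gives $R/n\ge c(Rn^{\alpha/2})^{-1/(\alpha+\beta)}$, that is, $R^{1+\alpha+\beta}\ge c\,n^{\beta+\alpha/2}$. ∎
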